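\documentclass[]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}

\newcommand\calH{\mathcal{H}}
\newcommand\calB{\mathcal{B}}
\newcommand\hH{\hat{\mathcal{H}}}
\newcommand\VV{\mathfrak{V}}

\begin{document}

\begin{frontmatter}

\title{The cost of learning Horn envelopes\\ that have small approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The Horn envelope of a domain can be approximated from implication queries in time polynomial in the size of the exact envelope. We ask whether that size can be replaced by the size of a smallest approximation. Suppose that a domain over $n$ variables has a very accurate strong Horn approximation made of $s$ valid implications, where $n\le s\le 2^n$. We prove that $2^{\Theta(\sqrt{n\log s})}$ queries are necessary and sufficient, in the worst case, to find any valid strong approximation with error $1/2$. For ordinary Horn approximations and $n\le s\le 2^{n^{1/5}}$, the corresponding number is $n^{\Theta(\log s)}$. If invalid implications are allowed, polynomially many queries suffice, but the problem remains computationally hard. Even for an explicitly given dataset, it is NP-hard to tell whether $n$ implications give the right closure for almost all sets or every formula of quasi-polynomial size gives a wrong closure for 99\% of them.
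\end{abstract}

\end{frontmatter}

\section{Introduction}

Attribute exploration \cite{GW99} acquires the implicational theory of a domain, its \emph{Horn envelope}, by asking an expert whether proposed implications hold. It may need exponentially many questions even when the envelope is small. Building on the algorithm of Angluin, Frazier, and Pitt \cite{AFP92}, Borchmann, Hanika, and Obiedkov \cite{BHO20} showed that polynomially many questions suffice for an approximation. They treat two notions. A \emph{Horn approximation} classifies most sets correctly as closed or not closed, and a \emph{strong Horn approximation} computes the correct closure of most sets. In both cases, the output can be made \emph{valid}, so that each of its implications holds in the domain, as in attribute exploration. Yarullin and Obiedkov \cite{YO20} later reduced the number of samples.

These guarantees are polynomial in the size of the \emph{exact} envelope. Yet an approximation is most useful when the exact envelope is too large to write down. For the Breast Cancer dataset studied in \cite{BHO20}, the envelope has 10739 implications, while the computed approximations have at most 50. The natural improvement would be an algorithm that is efficient whenever a small \emph{approximation} exists.

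In this paper, we determine how far such an improvement can go. Suppose that the domain has $n$ variables and a valid approximation with $s$ implications and error $\eta$, where $2^{-n^{1/5}}\le\eta\le1/4$. The learner must return, with probability $2/3$, a valid approximation of the same kind with error $1/2$. We show that the optimal worst-case number of queries is
\begin{align*}
  &2^{\Theta(\sqrt{n\log s})} &&\text{for strong Horn approximations, if } n\le s\le 2^n,\\
  &n^{\Theta(\log s)} &&\text{for Horn approximations, if } n\le s\le 2^{n^{1/5}}.
\end{align*}
The lower bounds are unconditional, and they restrict neither the running time nor the size of the output. Thus, the two notions, both polynomially learnable in \cite{BHO20}, are far apart in this setting.

Without the validity requirement, polynomially many queries suffice, and the obstacle is running time. We prove that, even for a domain given as a list of models, it is NP-hard to distinguish strong approximations of size $n$ from those of size $2^{f(n)}$, where $f(n)=2^{(\log n)^{1-\xi}}$ and $\xi\in(0,1)$ is any constant. Moreover, finding a strong approximation when one of size $n$ exists takes time $2^{n^{1/(\log\log n)^{O(1)}}}$, unless 3-SAT has subexponential randomized algorithms.

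The earlier negative results on Horn envelopes known to us concern exact representations. The envelope can be exponentially larger than the dataset \cite{KKS95}, and Babin \cite{Bab26} recently proved that it cannot be computed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. Learning it exactly from membership and equivalence queries about the domain is as hard as learning CNF \cite{BKOT24}. The hardness of Horn minimization \cite{BG14} likewise concerns equivalent formulas. These results leave open the cost of being correct on most sets.

Closest to our methods is the work on learning DNF by DNF hypotheses under arbitrary distributions. Alekhnovich et al.\ \cite{ABFKP08}, following Bshouty \cite{Bsh96}, do this in time $2^{O(\sqrt{n\log s}\,\log n)}$, and they exclude polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Feldman \cite{Fel09} extends the hardness to membership queries, and Koch, Strassle, and Tan \cite{KST23} obtain explicit superpolynomial bounds under the randomized exponential time hypothesis. Those reductions are free to design the distribution of examples. Here the distribution is uniform, and the closure operator itself has to turn it into a hard one.

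Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:upper} gives the algorithms, and Section~\ref{sec:lower} gives the matching lower bounds. Section~\ref{sec:hard} deals with approximations that need not be valid.

\section{Preliminaries}
\label{sec:prelim}

We follow the notation of \cite{BHO20}. Let $\Phi$ be a set of $n$ variables. A \emph{domain} is a family $\VV\subseteq2^\Phi$. An \emph{implication} $A\to B$ has a premise $A\subseteq\Phi$ and a conclusion $B$, which is either a subset of $\Phi$ or $\bot$. We treat $\bot$ as a set of $n+1$ elements containing $\Phi$. A set $V\subseteq\Phi$ \emph{violates} $A\to B$ if $A\subseteq V$ and $B\not\subseteq V$.

A \emph{Horn formula} $\calH$ is a set of implications, and its \emph{models} are the sets that violate none of them. The \emph{closure} $\calH(X)$ is the least model containing $X$, or $\bot$ if there is none. It is computed by \emph{forward chaining}: start from $X$ and keep adding the conclusion of a violated implication.

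We write $\hH$ for a Horn envelope of $\VV$. Thus, $\hH(X)$ is the intersection of the members of $\VV$ containing $X$, or $\bot$ if there are none. An implication or a formula is \emph{valid} if no member of $\VV$ violates it. If $\calH$ is valid, then $\calH(X)\subseteq\hH(X)$ for all $X$.

An \emph{implication oracle} receives an implication and either confirms that it is valid or returns a member of $\VV$ that violates it. A learner has to work with every such oracle. It can find $\hH(A)$ with at most $n+1$ queries, namely $A\to\bot$ and $A\to\{a\}$ for $a\in\Phi$.

In probabilities, $X$ is a uniformly random subset of $\Phi$. A formula $\calH$ is an \emph{$\varepsilon$-Horn approximation} of $\VV$ \cite{KKS95} if
\[
  \Pr[X\text{ is a model of exactly one of }\calH\text{ and }\hH]\le\varepsilon .
\]
It is an \emph{$\varepsilon$-strong Horn approximation} of $\VV$ if
\[
  \Pr[\calH(X)\ne\hH(X)]\le\varepsilon .
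\]
The second notion is due to Babin (see \cite{BHO20}), and it implies the first. We call $\VV$ \emph{$(s,\eta)$-compressible} if it has a valid $\eta$-strong Horn approximation with at most $s$ implications. The learner knows $n$ and $s$. Logarithms are binary, and we put
\[
  \eta_n=2^{-n^{1/5}}.
\]

\section{Learning Valid Approximations}
\label{sec:upper}

Horn approximations are easy to handle, because a random set rarely contains a given long premise.

\begin{theorem}\label{thm:weak-upper}
  Let $\VV$ have a valid $\varepsilon$-Horn approximation with at most $s\ge1$ implications, and let $0<\gamma\le1/2$. Then
  \[
    \calH=\{A\to\hH(A)\mid A\subseteq\Phi,\ |A|\le\log(s/\gamma)\}
  \]
  is a valid $(\varepsilon+\gamma)$-Horn approximation of $\VV$. It can be computed with an implication oracle in time $n^{O(\log(s/\gamma))}$.
\end{theorem}

\begin{proof}
  Validity and the time bound are immediate. Let $\calH_*$ be the assumed approximation, and let $X$ be a model of $\calH$ but not of $\hH$. Either $X$ is a model of $\calH_*$, or it contains a premise of $\calH_*$ with more than $\log(s/\gamma)$ elements. The first case has probability at most $\varepsilon$, and the second at most $s\cdot\gamma/s$.
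\end{proof}

This argument fails for strong approximations, since forward chaining may reach a long premise that $X$ does not contain. Algorithm~\ref{algo:main} finds such premises by intersecting the current closures of several random sets.

\begin{algorithm}
  \caption{\textsc{IntersectClosures}($s,\gamma,\delta$)}
  \label{algo:main}
  \begin{algorithmic}[1]
    \REQUIRE An implication oracle for $\VV$, $s\ge1$, and $0<\gamma,\delta\le1/2$.
    \ENSURE A valid Horn formula.
    \STATE $t:=\big\lceil\sqrt{n/\log(s/\gamma)}\,\big\rceil$;\quad $\beta:=(\gamma/s)^{t+1}2^{-n/t}$
    \STATE $\calH:=\varnothing$
    \FOR{$\lceil2(n+1)/\beta\rceil\cdot\lceil\log(1/\delta)\rceil$ rounds}
      \STATE draw $X_1,\dots,X_t\subseteq\Phi$ independently and uniformly
      \STATE $P:=\Phi\cap\calH(X_1)\cap\dots\cap\calH(X_t)$
      \STATE find $\hH(P)$ with the oracle and add $P\to\hH(P)$ to $\calH$
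    \ENDFOR
    \RETURN $\calH$
  \end{algorithmic}
\end{algorithm}

The analysis rests on a convexity estimate of the kind used in dependent random choice \cite{FS11}.

\begin{theorem}\label{thm:drc}
  If $Y_0,Y_1,\dots,Y_t$ are independent and identically distributed random subsets of $\Phi$, then $\Pr[Y_1\cap\dots\cap Y_t\subseteq Y_0]\ge2^{-n/t}$.
\end{theorem}

\begin{proof}
  Let $\pi(P)=\Pr[Y_1\cap\dots\cap Y_t=P]$. Then $\pi(P)\le\Pr[P\subseteq Y_0]^t$. By convexity,
  \[
    \sum_{P\subseteq\Phi}\pi(P)\Pr[P\subseteq Y_0]\ \ge\ \sum_{P\subseteq\Phi}\pi(P)^{1+1/t}\ \ge\ 2^n(2^{-n})^{1+1/t}=2^{-n/t}.\qedhere
  \]
\end{proof}

\begin{theorem}\label{thm:strong-upper}
  If $\VV$ is $(s,\varepsilon)$-compressible, then Algorithm~\ref{algo:main} returns a valid formula that, with probability at least $1-\delta$, is an $(\varepsilon+\gamma)$-strong Horn approximation of $\VV$. The number of queries is
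  \[
    O\Big(n^2\,(s/\gamma)^2\,2^{2\sqrt{n\log(s/\gamma)}}\,\log(1/\delta)\Big),
  \]
  and the running time is polynomial in this bound.
\end{theorem}

\begin{proof}
  The resource bounds follow from $\beta\ge(\gamma/s)^2\,2^{-2\sqrt{n\log(s/\gamma)}}$. The hypothesis is always valid and only grows, so its error never increases. Call it \emph{bad} if its error exceeds $\varepsilon+\gamma$. Let $\Psi(\calH)\in[0,n+1]$ be the expectation of $|\calH(X)|$. This quantity never decreases. We claim that a round starting from a bad hypothesis increases it by at least $\beta$ in expectation.

  Let $\calH_*$ witness compressibility, and let $\calH$ be bad. With probability at least $\gamma$, we have $\calH(X)\subsetneq\hH(X)=\calH_*(X)$. Then $\calH(X)$ is a subset of $\Phi$ that is not a model of $\calH_*$. Hence, some fixed $A\to B\in\calH_*$ is violated by $\calH(X)$ with probability at least $\gamma/s$.

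  Draw a uniform set $X_0$ independently of the sets $X_1,\dots,X_t$ of the round. With probability at least $(\gamma/s)^{t+1}$, all of $\calH(X_0),\dots,\calH(X_t)$ violate $A\to B$. Conditioned on this, they are still independent and identically distributed. So Theorem~\ref{thm:drc} gives $P\subseteq\calH(X_0)$ with conditional probability at least $2^{-n/t}$. If both events occur, then $A\subseteq P$, and so $B\subseteq\hH(P)$. The new closure of $X_0$ therefore contains $B$, whereas the old one did not. This proves the claim.

  Consider $m=\lceil2(n+1)/\beta\rceil$ consecutive rounds, starting from any valid hypothesis, and let $p$ be the probability that they end with a bad one. Each of these rounds starts from a bad hypothesis with probability at least $p$. Therefore, $m\beta p\le n+1$, that is, $p\le1/2$. After $\lceil\log(1/\delta)\rceil$ such phases, the hypothesis is bad with probability at most $\delta$.
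\end{proof}

\section{Lower Bounds on the Number of Queries}
\label{sec:lower}

We now show that both algorithms are optimal up to a constant factor in the exponent. In the hard domains, almost every set has closure $\bot$, and there are two ways to derive this. One uses a huge family of implications, each of which applies very rarely. The other uses a few implications that apply often but are hard to find. Hiding a random set below a cardinality threshold is a familiar device in oracle lower bounds; see, e.g., \cite{SF11}. We also hide one exceptional model above the threshold, so that the learner cannot safely output the huge family without checking it.

\subsection{Hiding a Small Approximation}

Fix a Horn formula $\calB$ in which $\bot$ does not occur, a set $G\subseteq\Phi$ of size $N$, and numbers $0<\theta<\zeta\le1$. Call $S\subseteq\Phi$ \emph{heavy} if $|S\cap G|>\theta N$, and \emph{light} otherwise. We need $\calB(X)$ to be heavy almost always, but unlikely to contain any particular heavy set:
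\begin{align}
  \Pr[S\subseteq\calB(X)]&\le\kappa\quad\text{for every heavy }S\subseteq G,\label{eq:spread}\\
  \Pr[\,|\calB(X)\cap G|<\zeta N\,]&\le\kappa'.\label{eq:large}
\end{align}

\begin{theorem}\label{thm:hiding}
  Assume \eqref{eq:spread} and \eqref{eq:large}. Let $r$ and $k\le N$ be positive integers, and let
  \begin{equation}\label{eq:eta}
    100\Big(\kappa+\kappa'+\exp\Big(-\frac{r\zeta^kk}{2N}\Big)\Big)\le\eta\le\frac1{10}.
  \end{equation}
  Suppose that, on every $(|\calB|+r,\eta)$-compressible domain, a randomized learner asks at most $Q$ queries and returns a valid $\frac12$-strong Horn approximation with probability at least $2/3$. Then
  \[
    Q\ge\frac1{20(\kappa+r\theta^k)}.
  \]
  If $\calB=\varnothing$, the same holds for learners that return a valid $\frac12$-Horn approximation.
\end{theorem}

\begin{proof}
  \emph{The domain.} Let each of $T_1,\dots,T_r$ be the set of outcomes of $k$ uniform draws from $G$ with replacement. Let $Y_*=\calB(X_*)$ for a uniform $X_*\subseteq\Phi$. All these choices are independent. The domain $\VV$ consists of $Y_*$ and of all light models of $\calB$ that contain none of the sets $T_j$. The formula
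  \[
    \calH_*=\calB\cup\{T_j\to\bot\mid T_j\not\subseteq Y_*\}
  \]
  is valid and has at most $|\calB|+r$ implications.

  \emph{Compressibility.} Let $Y=\calB(X)$ for an independent uniform $X$. By \eqref{eq:large} and \eqref{eq:spread}, except with probability $\kappa'+\kappa$, the set $Y\cap G$ has at least $\zeta N$ elements, and one of them, say $v$, is not in $Y_*$. Given such $Y$ and $Y_*$, the events $v\in T_j\subseteq Y$ for $j=1,\dots,r$ are independent. Each has probability at least
  \[
    \zeta^k\big(1-(1-1/N)^k\big)\ge\zeta^kk/(2N),
  \]
  and each implies $\calH_*(X)=\bot$. So, by \eqref{eq:eta}, the expected fraction of sets $X$ with $\calH_*(X)\ne\bot$ is at most $\eta/100$. Call the random choices \emph{good} if this fraction is at most $\eta$. By Markov's inequality, they are good with probability at least $0.99$. Since $\calH_*(X)=\bot$ implies $\hH(X)=\bot$, good choices give an $(|\calB|+r,\eta)$-compressible domain.

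  \emph{The oracle.} Define the \emph{default answer} to $A\to B$ as follows. If $\calB(A)$ is heavy or $B\subseteq\calB(A)$, confirm the implication. Otherwise, return $\calB(A)$. Call the query \emph{revealing} if $\calB(A)$ is heavy and contained in $Y_*$, or if $\calB(A)$ is light and contains some $T_j$. A fixed query is revealing with probability at most $\kappa+r\theta^k$.

  The default answer to a query that is not revealing is correct. Indeed, every member of $\VV$ containing $A$ contains $\calB(A)$. If $\calB(A)$ is heavy, such a member could only be $Y_*$, so $\hH(A)=\bot$. If $\calB(A)$ is light, it belongs to $\VV$, so $\hH(A)=\calB(A)$. Our oracle gives the default answer to these queries and any correct answer to the others.

  \emph{The learner.} The \emph{default run} is the run in which the learner receives default answers only; we abort it if it attempts more than $Q$ queries. Let $\calH_0$ be its output, if there is one. This run is independent of $X_*$ and of the sets $T_j$. Except with probability $Q(\kappa+r\theta^k)$, it contains no revealing query and so coincides with the actual run that uses the same random bits.

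  Suppose that the runs coincide, the choices are good, and the learner succeeds. Then $\hH(X)=\bot$ for at least $90\%$ of all $X$, and hence $\calH_0(X)=\bot$ for at least $40\%$ of them. Consequently,
  \begin{equation}\label{eq:rejects}
    \Pr_X[\calB(X)\text{ is a model of }\calH_0]\le0.6 .
  \end{equation}
  If $\calB=\varnothing$, then $\calB(X)=X$, and \eqref{eq:rejects} already follows when $\calH_0$ is a $\frac12$-Horn approximation. On the other hand, $\calH_0$ is valid, so $\calB(X_*)$ is a model of $\calH_0$. As $\calH_0$ is independent of $X_*$, this happens together with \eqref{eq:rejects} with probability at most $0.6$. Therefore,
  \[
    0.99\cdot\tfrac23\le0.6+Q(\kappa+r\theta^k),
  \]
  which gives the bound.
\end{proof}

The proof works equally for an oracle that returns the whole closure $\hH(A)$. It also works for Horn domains, since closing $\VV$ under intersection changes neither the envelope nor the correctness of the answers.

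\subsection{Strong Approximations}

We choose $\calB$ so that $\calB(X)$ misses only about $\sqrt{n\log s}$ elements of $G$. Giving each element of $G$ its own block of variables that imply it would lose a logarithmic factor in $N$. We avoid this loss by letting the blocks overlap.

\begin{theorem}\label{thm:strong-lower}
  Let $n$ be sufficiently large and $n\le s\le2^{c_0n}$, where $c_0=2^{-32}$. Suppose that a randomized learner returns, on every $(s,\eta_n)$-compressible domain, a valid $\frac12$-strong Horn approximation with probability at least $2/3$. Then, in the worst case over these domains, it asks at least $2^{\sqrt{n\log s}/50}$ implication queries.
\end{theorem}

\begin{proof}
  Put $\lambda=\sqrt{n\log s}$, $w=\lceil\log(n/\lambda)\rceil$, and $p=2^{-w-1}$. Then
  \[
    16\le w\le\log n\qquad\text{and}\qquad\frac{\lambda}{4n}<p\le\frac{\lambda}{2n}.
  \]

  A set of $2w$ elements has $w$ subsets of size $w$ such that $|E\setminus E'|\ge w/4$ for any two of them. To see this, let $a$ be the power of two with $w/2<a\le w$. The binary vector space with $2a$ elements has $2a-1\ge w$ linear hyperplanes. Each has $a$ elements, and any two share $a/2$. Take $w$ of them and add the same $w-a$ new elements to each.

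  Form $\lfloor n/(3w)\rfloor$ disjoint groups of variables, each with $w$ \emph{gates} and $2w$ \emph{inputs}. Within each group, assign to the gates $v$ sets $E_v$ of inputs as just described. Let $G$ be the set of all gates, so that $n/4\le N\le n/3$ and $pN\ge\lambda/16$. Let $\calB$ consist of the implications
  \[
    \{e\}\to\{v\in G\mid e\in E_v\},
  \]
  one for each input $e$. Then $|\calB|\le2n/3$. We apply Theorem~\ref{thm:hiding} with
  \[
    \theta=\tfrac12,\qquad\zeta=1-2p,\qquad k=\lfloor\lambda/8\rfloor,\qquad r=\lfloor s/3\rfloor .
  \]
  Note that $|\calB|+r\le s$ and $k\le N$.

  A gate $v$ is missing from $\calB(X)$ exactly when $X$ avoids $E_v\cup\{v\}$, which has probability $p$. Two gates of the same group are both missing with probability at most $p2^{-w/4}\le p/w$. So, among any $m\le w$ gates of one group, some gate is missing with probability at least $mp-\binom m2p/w\ge mp/2$. Different groups are independent. Hence, every heavy $S\subseteq G$ satisfies
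  \[
    \Pr[S\subseteq\calB(X)]\le e^{-p|S|/2}\le e^{-\lambda/64}=:\kappa .
  \]

  The number of missing gates, divided by $w$, is a sum of independent $[0,1]$-valued variables, one for each group, with total mean $pN/w$. By the Chernoff bound, it exceeds twice its mean with probability at most $e^{-pN/(3w)}$. Thus, \eqref{eq:large} holds with $\kappa'=e^{-\lambda/(48\log n)}$.

  Since $1-x\ge2^{-2x}$ for $0\le x\le1/2$, we have $\zeta^k\ge2^{-4pk}\ge2^{-\lambda^2/(4n)}=s^{-1/4}$. Using $s\ge n$ and $\lambda\ge\sqrt n$, we get
  \[
    r\zeta^kk/(2N)=\Omega(s^{3/4}\lambda/n)=\Omega(n^{1/4}).
  \]
  So \eqref{eq:eta} holds with $\eta=\eta_n$ for large $n$. Finally, $\log s\le2^{-16}\lambda$, which gives $r\theta^k\le2^{-\lambda/9}$. Theorem~\ref{thm:hiding} yields
  \[
    Q\ge\frac1{20\,(e^{-\lambda/64}+2^{-\lambda/9})}\ge2^{\lambda/50}
  \]
  for large $n$, because $(\log e)/64>1/50$.
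\end{proof}

For $s>2^{c_0n}$, the theorem applied to $\lfloor2^{c_0n}\rfloor$ gives the bound $2^{\Omega(n)}$. Together with Theorem~\ref{thm:strong-upper} for $\gamma=1/4$, this shows that the query complexity is $2^{\Theta(\sqrt{n\log s})}$ for all $n\le s\le2^n$. In particular, the variant of the algorithm of \cite{BHO20} that keeps its hypothesis valid needs $2^{\Omega(\sqrt{n\log n})}$ queries for a strong approximation of some domain on which $n$ valid implications have error at most $\eta_n$.

\subsection{Horn Approximations}

With $\calB=\varnothing$, the same construction matches Theorem~\ref{thm:weak-upper}.

\begin{theorem}\label{thm:weak-lower}
  Let $n$ be sufficiently large and $n\le s\le2^{n^{1/5}}$. Suppose that a randomized learner returns, on every $(s,\eta_n)$-compressible domain, a valid $\frac12$-Horn approximation with probability at least $2/3$. Then, in the worst case over these domains, it asks at least $n^{(\log s)/40}$ implication queries.
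\end{theorem}

\begin{proof}
  Let $\calB=\varnothing$, and let $G$ be any set of $N=\lceil\sqrt n\rceil$ variables. Put $\theta=n^{-1/4}$, $\zeta=1/4$, $k=\lfloor(\log s)/8\rfloor$, and $r=s$. Then \eqref{eq:spread} holds with $\kappa=2^{-n^{1/4}}$, and Hoeffding's inequality gives \eqref{eq:large} with $\kappa'=e^{-N/8}$. Again, $\zeta^k\ge s^{-1/4}$, so $r\zeta^kk/(2N)=\Omega(n^{1/4})$, and \eqref{eq:eta} holds with $\eta=\eta_n$. For large $n$, both $\kappa$ and $r\theta^k\le s\,n^{1/4-(\log s)/32}$ are at most $n^{-(\log s)/36}$. Theorem~\ref{thm:hiding} gives the claim.
\end{proof}

\section{Approximations with Invalid Implications}
\label{sec:hard}

If the output need not be valid, few queries suffice. At most $2^{(2n+1)s}$ closure operators are defined by formulas with at most $s$ implications. Ask for the closures of $O((ns+\log(1/\delta))/\gamma^2)$ random sets, and choose such a formula with the fewest mistakes on them. By Hoeffding's inequality and a union bound, its error is within $\gamma$ of the best possible with probability at least $1-\delta$. This procedure involves an exhaustive search. We show that no efficient substitute exists under standard assumptions, even if the whole domain is given and a far larger output is accepted.

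\subsection{Constraint Systems}

A \emph{constraint system} $\Gamma$ has a set $U$ of positions, an alphabet $\Sigma$, and a list $C$ of constraints. Each constraint reads at most $q$ positions and lists the tuples of values that it accepts. Every position is read by some constraint. A \emph{label} is a pair $(u,a)\in U\times\Sigma$, and we regard tuples as sets of labels. The system is \emph{$\sigma$-sound} if no assignment $U\to\Sigma$ satisfies more than a fraction $\sigma$ of the constraints.

We use two PCP theorems. Each maps a 3-CNF formula of length $\nu$, in time polynomial in $\nu$ and $|\Sigma|^q$, to a system with $\nu^{O(1)}$ constraints. The system is satisfiable if the formula is, and $\sigma$-sound otherwise. The parameters are as follows.
\begin{itemize}
  \item[(P1)] For any fixed $\xi\in(0,1)$: $q=O(1)$, $\sigma=2^{-(\log\nu)^{1-\xi}}$, and $|\Sigma|=(1/\sigma)^{O(1)}$ \cite{DFKRS11}; see also \cite[Theorem~1.5]{DHK15}.
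  \item[(P2)] $q=(\log\log\nu)^{O(1)}$, $\sigma=\nu^{-\Omega(1)}$, and $|\Sigma|\le\nu$ \cite[Theorem~1.4]{DHK15}.
\end{itemize}

Fix $\Gamma$ and an integer $g$ such that
\begin{equation}\label{eq:params}
  q\ge2,\qquad g\ge8q,\qquad|C|\ge g^2 .
\end{equation}
Let $\mu_u$ be the fraction of constraints that read $u$, and let $e_u=\lceil\log(2q/\mu_u)\rceil$. Give each label $(u,a)$ the \emph{weight} $p_u=2^{-e_u}$. Then $\mu_u/(4q)<p_u\le\mu_u/(2q)$, and so $\sum_up_u\le1/2$. The following rounding argument is standard; compare \cite{DS04} and its use for learning in \cite{Hir22}.

\begin{theorem}\label{thm:cover}
  Let $\Gamma$ be $g^{-4q}$-sound, and let $\Lambda$ be a set of labels of total weight at most $g$. Then at most $|C|/g$ constraints accept a tuple contained in $\Lambda$.
\end{theorem}

\begin{proof}
  Let $\Lambda$ have $\ell_u$ labels at position $u$. The average of $\sum_{u\text{ read by }c}\ell_u$ over $c\in C$ is $\sum_u\mu_u\ell_u\le4qg$. So this sum exceeds $g^3$ for at most a fraction $4q/g^2\le1/(2g)$ of the constraints. Give each position a uniformly random one of its labels in $\Lambda$, independently, or an arbitrary value if it has none. Each remaining constraint that accepts a tuple in $\Lambda$ is satisfied with probability at least $g^{-3q}$. By soundness, such constraints form at most a fraction $g^{-q}\le1/(2g)$ of $C$.
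\end{proof}

\subsection{The Dataset}

Let $L=\max(|C|,|U|,|\Sigma|^q)^4$ and $d=\lceil\log(2g^{2/3}|C|)\rceil$. Below, $i$ ranges over $\{1,\dots,g\}$, $j$ over $\{1,\dots,L\}$, and $c$ over $C$. The set $\Phi$ is the disjoint union of the following blocks:
\begin{itemize}
  \item \emph{switches} $D_{i,c}$ of size $d$;
  \item \emph{label blocks} $E_{j,\rho}$ of size $e_u$, for all labels $\rho=(u,a)$;
  \item \emph{tuple blocks} $F_{i,c,j,\tau}$ of size $L$, for all tuples $\tau$ accepted by $c$;
  \item \emph{output blocks} $O_i$ of size $L$.
\end{itemize}
We have $d\le L\le n\le L^3$. The dataset $\VV_\Gamma$ consists of the complements of the following sets:
\begin{enumerate}
  \item the empty set, every label block, and $\{x\}$ for every $x$ in a switch;
  \item $\{x\}\cup D_{i,c}$ and $\{x\}\cup E_{j,\rho}$, for $x\in F_{i,c,j,\tau}$ and $\rho\in\tau$;
  \item $\{y\}\cup D_{i,c}$, for $y\in O_i$ and $c\in C$.
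\end{enumerate}
It can be written down in time polynomial in $L$.

Call a block \emph{alive} in $X$ if it meets $X$, and \emph{dead} otherwise. A variable is missing from $\hH(X)$ exactly when it lies in a listed set disjoint from $X$. Hence, $\hH(X)$ is never $\bot$, and it is obtained from $X$ by adding
\begin{itemize}
  \item every label block that is alive;
  \item every $F_{i,c,j,\tau}$ such that $D_{i,c}$ and all $E_{j,\rho}$ with $\rho\in\tau$ are alive;
  \item every $O_i$ such that $D_{i,c}$ is alive for all $c$.
\end{itemize}

The difficulty lies in deriving the output blocks. A satisfying assignment of $\Gamma$ selects tuple blocks that are often present together and that jointly indicate that all the switches $D_{i,c}$ are alive.

\begin{theorem}\label{thm:yes}
  If $\Gamma$ is satisfiable, then $\VV_\Gamma$ has an $(n+1)2^{-L}$-strong Horn approximation with at most $n$ implications.
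\end{theorem}

\begin{proof}
  Fix a satisfying assignment, and let $\tau_c$ be its restriction to the positions read by $c$. Let $\calH_*$ consist of all implications
  \begin{align}
    \{x\}&\to E_{j,\rho}&&(x\in E_{j,\rho}),\label{eq:r1}\\
    \{x\}\cup\textstyle\bigcup_{\rho\in\tau}E_{j,\rho}&\to F_{i,c,j,\tau}&&(x\in D_{i,c}),\label{eq:r2}\\
    \textstyle\bigcup_{c\in C}F_{i,c,j,\tau_c}&\to O_i&&(1\le j\le L).\label{eq:r3}
  \end{align}
  No block is the conclusion of more implications than it has elements, so $|\calH_*|\le n$.

  For each $j$, the blocks $E_{j,\rho}$ for the labels $\rho$ of the assignment are all alive with probability at least $1-\sum_up_u\ge1/2$. These events are independent for different $j$. Thus, except with probability $2^{-L}+n2^{-L}$, one of them occurs and $X$ contains no whole tuple block. Fix such an $X$. The description of $\hH$ shows that $\hH(X)\subseteq\calH_*(X)$.

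  For the converse, we check that $\hH(X)$ is a model of $\calH_*$. Implications \eqref{eq:r1} and \eqref{eq:r2} are valid. Suppose that $\hH(X)$ contains the premise of \eqref{eq:r3}. Then, for every $c$, the block $F_{i,c,j,\tau_c}$ has an element in $\hH(X)\setminus X$, so $D_{i,c}$ is alive. Hence, $O_i\subseteq\hH(X)$.
\end{proof}

If $\Gamma$ is far from satisfiable, a premise that applies with noticeable probability can watch only a few switches. A small formula then fails to notice when further switches die. We turn this into an error close to $1$ with a random chain, as in Lubell's proof of Sperner's theorem \cite{Lub66}.

\begin{theorem}\label{thm:no}
  If $\Gamma$ is $g^{-4q}$-sound, then every Horn formula $\calH$ with at most $2^{g/4}$ implications satisfies $\Pr[\calH(X)=\hH(X)]=O(g^{-1/6})$, with an absolute constant.
\end{theorem}

\begin{proof}
  \emph{Costly and cheap premises.} A variable of $F_{i,c,j,\tau}$ \emph{uses} the blocks $E_{j,\rho}$ with $\rho\in\tau$. Give $E_{j,\rho}$ the weight of $\rho$, which is the probability that this block is dead. Call $A\subseteq\Phi$ \emph{costly} if it has more than $g$ variables in switches, or if the distinct blocks used by its variables have total weight more than $g$. Otherwise, call it \emph{cheap}.

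  For costly $A$, we claim that $\Pr[A\subseteq\hH(X)]\le2^{-g/2}$. In the first case, this holds because a switch variable is in $\hH(X)$ only if it is in $X$. In the second case, assign each used block to one variable of $A$ that uses it. The total weight $\omega_x$ assigned to $x$ is at most $\sum_up_u\le1/2$. The event that $x\notin X$ and some block assigned to $x$ is dead has probability at least $(1-e^{-\omega_x})/2\ge3\omega_x/8$, and it implies $x\notin\hH(X)$. These events depend on disjoint sets of variables. So $\Pr[A\subseteq\hH(X)]\le e^{-3g/8}\le2^{-g/2}$.

  Let $C(A)$ be the set of constraints $c$ such that $A$ meets some $D_{i,c}$ or some $F_{i,c,j,\tau}$. For cheap $A$, Theorem~\ref{thm:cover} and \eqref{eq:params} give
  \begin{equation}\label{eq:watch}
    |C(A)|\le g+|C|/g\le2|C|/g .
  \end{equation}

  Call $X$ \emph{successful} if $\calH(X)=\hH(X)$, this set contains no costly premise of $\calH$, and $X$ contains no whole output block. Then
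  \[
    \Pr[\calH(X)=\hH(X)]\le\Pr[X\text{ is successful}]+2^{-g/4}+g2^{-L},
  \]
  and it remains to bound the first term on the right.

  \emph{A random chain.} Let $X_0$ be uniform among the sets in which all switches are alive. Independently, list all pairs $(i,c)$ in uniformly random order $(i_1,c_1),(i_2,c_2),\dots$, and put
  \[
    X_r=X_0\setminus(D_{i_1,c_1}\cup\dots\cup D_{i_r,c_r}).
  \]
  Let $R=\lfloor g^{1/3}\rfloor$. We claim that, for each $r<R$,
  \begin{equation}\label{eq:chain}
    \Pr[X_r\text{ and some }X_{r'}\text{ with }r<r'\le R\text{ are successful}]\le3R^2/g .
  \end{equation}

  Condition on $X_0$ and the first $r$ pairs, and assume that $X_r$ is successful. Fix a run of forward chaining for $\calH$ from $X_r$. For $i\notin\{i_1,\dots,i_r\}$, we have $O_i\subseteq\calH(X_r)$ and $O_i\not\subseteq X_r$. Let $A_i\to B_i$ be the implication applied in the first step that adds an element of $O_i$. Its premise lies in $\hH(X_r)$ and so is cheap. For the other $i$, put $A_i=\varnothing$. Consider the following event:
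  \begin{itemize}
    \item[(a)] $i_{r+1},\dots,i_R$ differ from each other and from $i_1,\dots,i_r$; and
    \item[(b)] $c_{l'}\notin C(A_{i_l})$ for all $l,l'\in\{r+1,\dots,R\}$.
  \end{itemize}
  If the pairs numbered $r+1,\dots,R$ were drawn independently and uniformly from all pairs, (a) would fail with probability at most $R^2/g$. Since $c_{l'}$ would be independent of $i_l$, also for $l=l'$, (b) would fail with probability at most $2R^2/g$ by \eqref{eq:watch}. The actual distribution is obtained by conditioning on the first $R$ pairs being distinct, which is implied by (a). Hence, the event has probability at least $1-3R^2/g$.

  Assume (a) and (b), and let $r<r'\le R$. Among $i_{r+1},\dots,i_{r'}$, choose an index $i$ whose step comes earliest. Every variable of $\hH(X_r)\setminus\hH(X_{r'})$ lies, for some $r<l\le r'$, in $D_{i_l,c_l}$, in a block $F_{i_l,c_l,j,\tau}$, or in $O_{i_l}\setminus X_r$. The set $A_i$ avoids the first two kinds by (b), and the third by the choice of $i$. So $A_i\subseteq\hH(X_{r'})$. But $B_i$ contains an element of $O_i\setminus X_r$, and this element is not in $\hH(X_{r'})$, because some $D_{i,c}$ is dead in $X_{r'}$. Thus, $\hH(X_{r'})$ is not a model of $\calH$, and $X_{r'}$ is not successful. This proves \eqref{eq:chain}.

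  \emph{Averaging.} Every successful set among $X_0,\dots,X_R$, except the last one, is followed by another. Therefore, \eqref{eq:chain} gives
  \[
    \sum_{r=0}^R\Pr[X_r\text{ is successful}]\le1+3R^3/g\le4 .
  \]
  Let $K$ be an independent binomial variable with $g|C|$ trials and success probability $2^{-d}$. Then $X_K$ is a uniformly random subset of $\Phi$. The mean $\mu$ of $K$ satisfies $g^{1/3}/4<\mu\le g^{1/3}/2$, and its variance lies between $\mu/2$ and $\mu$. Chebyshev's inequality gives $\Pr[K>R]\le1/\mu$, and the usual bound on binomial point probabilities gives $\max_r\Pr[K=r]=O(\mu^{-1/2})$. Hence,
  \[
    \Pr[X_K\text{ is successful}]\le1/\mu+4\max_r\Pr[K=r]=O(g^{-1/6}).\qedhere
  \]
\end{proof}

\subsection{Consequences}

The last two theorems separate size $n$ from size $2^{g/4}$. It remains to choose $g$.

\begin{theorem}\label{thm:np}
  Fix $\xi\in(0,1)$, and let $f(n)=2^{(\log n)^{1-\xi}}$. Given an explicit list $\VV$ of subsets of an $n$-element set, it is NP-hard to distinguish between the following cases:
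  \begin{enumerate}
    \item $\VV$ has an $\eta_n$-strong Horn approximation with at most $n$ implications;
    \item $\VV$ has no $0.99$-strong Horn approximation with at most $2^{f(n)}$ implications.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Apply (P1) with $\xi/2$ in place of $\xi$, and put $g=\lfloor\sigma^{-1/(4q)}\rfloor$. Repeat all constraints equally often so that $|C|\ge\max(\nu,g^2)$. For large $\nu$, \eqref{eq:params} holds, and $\VV_\Gamma$ is constructed in polynomial time. We have $\log g=\Omega((\log n)^{1-\xi/2})$, so $g/4\ge f(n)$. Also, $(n+1)2^{-L}\le\eta_n$, since $L\ge n^{1/3}$. Now apply Theorems~\ref{thm:yes} and~\ref{thm:no}.
\end{proof}

The small formula in Theorem~\ref{thm:yes} is not valid in $\VV_\Gamma$. When the domain is given by an oracle, we can make it valid, and so return to the promise of Section~\ref{sec:lower}.

\begin{theorem}\label{thm:time}
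  Assume that no randomized algorithm decides 3-SAT on formulas of length $\nu$ in time $2^{\nu^{o(1)}}$. There is a constant $b$ such that, with $h(n)=n^{1/(\log\log n)^b}$, no randomized algorithm finds a $0.99$-strong Horn approximation, valid or not, with probability at least $2/3$ in either of the following settings:
  \begin{enumerate}
    \item in time $2^{h(n)}|\VV|^{O(1)}$, for every explicit list $\VV$ that has an $\eta_n$-strong Horn approximation with at most $n$ implications;
    \item in time $2^{h(n)}$, for every $(n,\eta_n)$-compressible domain given by an implication oracle.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Apply (P2). We may assume that $q\ge\log\log\nu$ and that $\sigma=\nu^{-a}$ for a constant $a>0$. Define $g$ and repeat the constraints as in the previous proof. Then \eqref{eq:params} holds for large $\nu$, $g=\nu^{\Theta(1/q)}=\nu^{o(1)}$, and $\nu\le n\le\nu^{O(q)}$. For a large enough $b$, both time bounds are at most $2^{g/4}$.

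  In the first setting, run the algorithm on $\VV_\Gamma$ for $2^{g/4}$ steps, and reject if it outputs no formula. Otherwise, estimate $\Pr[\calH(X)=\hH(X)]$ for its output $\calH$ by sampling. If the 3-CNF formula is satisfiable, this value is at least $0.01$ with probability at least $2/3$. If not, it is $o(1)$ by Theorem~\ref{thm:no}. This decides 3-SAT in time $2^{O(g)}=2^{\nu^{o(1)}}$.

  For the second setting, replace each listed set $\{y\}\cup D_{i,c}$ with $y\in O_i$ by all sets $\{y\}\cup D_{i,c}\cup W$, where $W$ consists of one variable from each tuple block with the indices $i$ and $c$. The description of the closure changes in one respect: $O_i$ is now added when, for every $c$, either $D_{i,c}$ is alive or $X$ contains a whole block $F_{i,c,j,\tau}$. So the closure changes for at most a fraction $n2^{-L}$ of all sets, and the bound of Theorem~\ref{thm:no} still holds.

  In the satisfiable case, \eqref{eq:r1} and \eqref{eq:r2} remain valid. The implications \eqref{eq:r3} become valid, because a member of the new domain that omits an element of $O_i$ also omits an element of their premises. Since $(2n+1)2^{-L}\le\eta_n$, the new domain is $(n,\eta_n)$-compressible.

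  Finally, an oracle for the new domain can be simulated in time polynomial in $n$. The set $\Phi$ refutes every query $A\to\bot$. For any other query $A\to B$, we look for a listed set that avoids $A$ and meets $B$, and the elements of $W$ can be chosen block by block. The argument for the first setting now applies.
\end{proof}

Under the promise of the second setting, Theorem~\ref{thm:weak-upper} finds a Horn approximation with any fixed positive error in time $n^{O(\log n)}$. The hardness in Theorem~\ref{thm:time} is therefore specific to strong approximations.

\section{Conclusion}

We have determined, up to a constant factor in the exponent, how many implication queries are needed to find a valid approximation of a Horn envelope with constant error when a small valid approximation is known to exist. For linear size, this number is $2^{\Theta(\sqrt{n\log n})}$ for strong approximations and $n^{\Theta(\log n)}$ for ordinary ones. So, for valid output, the size of the exact envelope in the polynomial bounds of \cite{BHO20} cannot be replaced by the size of a smallest approximation.

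For strong approximations that need not be valid, our bounds are conditional, and we do not claim that they are tight. A PCP with constantly many queries, polynomial alphabet, and polynomially small error, as predicted by the sliding scale conjecture (see \cite{DHK15}), would raise $f(n)$ in Theorem~\ref{thm:np} to $n^{\Omega(1)}$ with the same proof. We do not know whether explicit datasets can be as hard as oracles are in Theorem~\ref{thm:strong-lower}. It would also be useful to identify properties of real datasets that exclude the domains constructed here.

\end{document}
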